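\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\nh{\widehat{\nabla}}

\title{SGD-Net without the Error Floor:\\Optimal Training of Stochastic Deep Unfolding Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD-Net lowers the cost of a deep unfolding network by using $B$ of the $I$ measurement blocks in each data-consistency layer. Its training guarantee after $K$ passes through the network is $O(K^{-1/2}+B^{-1})$, so an error remains however long one trains. We remove this error and determine the optimal rate for smooth networks of fixed depth. For $M$ training samples and blocks of variance $\sigma^2$, the smallest squared gradient norm that can be guaranteed with $K$ passes of average minibatch size $B$ is of order
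\[
\frac{\sqrt M}{K}\Big(1+\frac{B_*}{B}\Big),\qquad B_*=\min\big\{\sigma^{1/2}I^{3/4},\ \sigma\sqrt{MI}\big\},
\]
once the budget covers a constant number of batch epochs. We give a method that attains this rate. We also prove a matching lower bound in high dimension for all randomized methods that access the measurement operator through products with vectors. Neither bound has logarithmic factors.
\end{abstract}

\section{Introduction}

Many imaging systems reconstruct an image from hundreds of projections or illuminations. Deep unfolding networks do this by alternating learned layers with layers that apply the measurement model. When the measurements are numerous, these data-consistency layers can dominate the cost of training.

Liu, Sun, Gan, Xu, Wohlberg, and Kamilov~\cite{sgdnet} introduced \emph{SGD-Net}, in which each such layer uses a random minibatch of $B$ out of $I$ measurement blocks. Let $F$ be the training loss of the batch network, which uses all blocks. Their main theorem shows that $K$ iterations of SGD give
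\begin{equation}\label{eq:old}
\min_{k<K}\E\|\nabla F(\theta^k)\|^2=O\big(K^{-1/2}+B^{-1}\big).
\end{equation}
This bound does not say how large $B$ must be for training to be as fast as with the full batch, or what a smaller $B$ costs.

We answer both questions. Theorem~\ref{thm:upper} gives a training method that converges at the rate $1/K$ for every average minibatch size $B\ge1$. It reaches the optimal batch rate $\sqrt M/K$ when $B\ge B_*$. Theorem~\ref{thm:lower} shows that no method has a better dependence on $K$, $B$, $M$, $I$, or $\sigma$. In particular, for large training sets, minibatching the measurements reduces the worst-case number of operator applications by a factor of order $(I/\sigma^2)^{1/4}$, and no more.

\section{Background}

\subsection{Deep unfolding}

Training sample $j\in\{1,\dots,M\}$ has measurements $y_{j,i}$ taken with operators $A_1,\dots,A_I$, which are shared by all samples. We treat complex vectors as real ones. The gradient of the least-squares data-fidelity term is $Hx-\tilde x_j$, where
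\[
H_i=A_i^\top A_i,\qquad H=\frac1I\sum_iH_i,\qquad \tilde x_j=\frac1I\sum_iA_i^\top y_{j,i}.
\]
The backprojection $\tilde x_j$ is the input of the network. A batch network with $Q$ layers and its training loss have the form
\begin{equation}\label{eq:net}
x^0=\tilde x_j,\quad x^{q+1}=\mathsf T_j^q(\theta,x^q,Hx^q),\quad F_j(\theta)=\ell_j(\theta,x^Q),\quad F=\frac1M\sum_jF_j .
\end{equation}
The unfolded RED network of~\cite{sgdnet} is the case $\mathsf T^q_j(\theta,x,u)=x-\gamma(u-\tilde x_j+\tau D_\theta(x))$, with a learned operator $D_\theta$.

The analysis of SGD-Net was extended to equilibrium networks in~\cite{oder}, with an error floor of order $B^{-1/2}$. Tang, Mukherjee, and Sch\"onlieb~\cite{lspd} developed stochastic and variance-reduced primal-dual networks and studied reconstruction error.

\subsection{Compositional optimization}\label{sec:prior}

Problem~\eqref{eq:net} has an average over $i$ inside a nonlinear function that depends on $j$. We recall the number of inner samples that known methods for such problems need to reach $\|\nabla F\|\le\epsilon$, with smoothness and variance constants of order one.

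Biased SGD needs $O(\epsilon^{-6})$ samples~\cite{bsgd}, as does~\eqref{eq:old}. Multilevel Monte Carlo lowers this to $O(\epsilon^{-4})$ up to logarithms~\cite{hch}; see~\cite{mcco} for several nested stages. Extrapolation gives $O(\epsilon^{-3.5})$ under higher-order smoothness~\cite{debias}.

For finite $M$ and $I$, the order $\epsilon^{-2}$ is attainable. The closest earlier results that we know of are the following two. SPIDER or PAGE~\cite{spider,page}, applied to the batch network, needs $O(\sqrt M\,I\epsilon^{-2})$ samples. The MSVR method~\cite{msvr} needs $O(M\sqrt I\epsilon^{-2})$ samples for one inner average, and nested SPIDER~\cite{nested}, applied to all $M$ images together, gives the same order for several. For $M\ge\sqrt I$, as in the experiments of~\cite{sgdnet}, our bound is $O(\sqrt M\,I^{3/4}\epsilon^{-2})$. It improves on these two by the factors $I^{1/4}$ and $\sqrt M/I^{1/4}$. All three bounds omit an initial cost of order $MI$.

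For ordinary finite sums, $\Omega(\sqrt M\epsilon^{-2})$ gradient evaluations are necessary~\cite{spider,hiding}. This accounts for the term $\sqrt M/K$ in our rate. The term involving $B_*$ is the new part of the lower bound.

\section{Proposed Method}

The method has three known ingredients: stored reference values~\cite{svrg,lian}, multilevel differences~\cite{giles}, and recursive gradient estimates~\cite{sarah,spider}. The first two were combined for compositions in~\cite{blanchet}. Our gain comes from applying them to the forward and backward passes and restarting each level on its own time scale.

\subsection{Anchored data-consistency layers}

Backpropagation through~\eqref{eq:net} starts from $\lambda^Q=\nabla_x\ell_j(\theta,x^Q)$ and computes
\[
(r^q,p^q,v^q)=D\mathsf T_j^q(\theta,x^q,Hx^q)^\top\lambda^{q+1},\quad \lambda^q=p^q+Hv^q,\quad \nabla F_j=\nabla_\theta\ell_j+\sum_qr^q .
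\]
Under the assumptions of Section~\ref{sec:theory}, $\|\lambda^q\|\le L(2L)^Q$. We project $\lambda^{q+1}$ onto the ball of this radius before using it, which leaves the exact computation unchanged.

The forward and backward computations contain $2Q$ products with $H$. Denote their inputs by $a_s$ and their outputs by $o_s$, in order of execution. All other operations define maps $\Phi_{j,s}$ with
\begin{equation}\label{eq:stage}
a_s=\Phi_{j,s}(\theta,o_1,\dots,o_{s-1}),\qquad s=1,\dots,2Q+1,
\end{equation}
where $a_{2Q+1}$ is the returned gradient. We call one run of~\eqref{eq:stage} a \emph{pass}. It is \emph{exact} if $o_s=Ha_s$ for all $s$.

An \emph{anchor} is a weight vector $\bar\theta$ together with the values $(\bar a_{j,s},\bar o_{j,s})$ of one pass at $\bar\theta$ for each $j$. An \emph{anchored pass} with minibatch size $b$ uses
\begin{equation}\label{eq:anchored}
o_s=\bar o_{j,s}+\widehat H_s(a_s-\bar a_{j,s}).
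\end{equation}
Here $\widehat H_s$ is the mean of $b$ matrices $H_i$ drawn independently and uniformly, afresh for each $s$. For $b=I$ we take $\widehat H_s=H$ instead. We write $\nh^bF_j(\theta)$ for the returned gradient. At $\theta=\bar\theta$, an anchored pass reproduces the anchor.

\subsection{End-to-end training}\label{sec:alg}

Let $\sigma$ be the constant of Assumption~\ref{as:op} below, and set
\[
h=\frac{\sqrt I}{\sigma},\qquad B_*=\frac Ih\sqrt{\min\{h,M\}},\qquad P=\Big\lceil\frac{\sqrt M\,I}{B_*}\Big\rceil .
\]
This is the $B_*$ of the abstract, and $\sigma^2\le B_*\le I$. The method has levels $l=0,\dots,J$.
\begin{itemize}
\item If $M\ge h$, let $J=\lfloor\log_2\sqrt h\rfloor$ and $b_l=\lceil2^{-l}I\rceil$.
\item If $M<h$, let $J=0$ and $b_0=\lceil B_*\rceil$.
\end{itemize}
For the last level, let $Y^J_j=\nh^{b_J}F_j$ and $m_J=n_J=\lceil\sqrt M\rceil$. For $l<J$, let
\[
Y^l_j=\nh^{b_l}F_j-\nh^{b_{l+1}}F_j,\qquad m_l=\big\lceil\sigma P/\sqrt{b_{l+1}}\big\rceil,\qquad n_l=\lceil2^{l/4}m_l\rceil .
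\]
A \emph{draw} of $Y^l$ consists of a uniform index $j$ and fresh minibatches.

Training proceeds in cycles of $P$ updates. Each cycle begins by forming an anchor from exact passes at the current weights. Level $l$ \emph{restarts} at the first update of the cycle and every $m_l$ updates after it. Update $k$ has three steps.
\begin{enumerate}
\item For each restarting level $l<J$, let $V_l^k$ be the mean of $m_ln_l$ draws of $Y^l(\theta^k)$. If level $J$ restarts, let $V_J^k=\frac1M\sum_jY_j^J(\theta^k)$, with independent minibatches. When $M<h$, these $M$ passes become the new anchor.
\item For every other level, let $V_l^k$ be $V_l^{k-1}$ plus the mean of $n_l$ draws of $Y^l(\theta^k)-Y^l(\theta^{k-1})$. Each draw is used at both points.
\item Set $V^k=\sum_lV_l^k$ and $\theta^{k+1}=\theta^k-\eta V^k$.
\end{enumerate}

A run has \emph{budget} $(K,B)$ if it makes at most $K$ passes and their minibatch sizes sum to at most $KB$. Exact passes count with size $I$. This is the budget of $K$ training iterations of SGD-Net. It allows at most $K$ evaluations of a loss and $4QKB$ products with some $A_i$ or $A_i^\top$. Large minibatches can be accumulated one block at a time. The anchor takes storage for $4Q$ images per training sample.

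\section{Theoretical analysis}\label{sec:theory}

We make three assumptions. The first concerns the imaging system.

\begin{assumption}\label{as:op}
We have $\|H\|\le1$ and $\frac1I\sum_i(H_i-H)^2\preceq\sigma^2\Id$, where $0<\sigma\le\sqrt I$.
\end{assumption}
\noindent
The first condition is a normalization. Given it, the second always holds with $\sigma=\sqrt I$, because $0\preceq H_i\preceq IH$. Thus $\sigma$ only measures how much the blocks differ. It plays the role of the variance bound on the physical parameters in~\cite{sgdnet}. The ratio $I/\sigma^2$ is related to the stochastic acceleration factor of~\cite{practical}.

\begin{assumption}\label{as:layer}
For some $L\ge1$, every $\mathsf T_j^q$ and its Jacobian are $L$-Lipschitz.
\end{assumption}
\noindent
Smoothness is imposed on the layers, as in~\cite{oder}, whereas~\cite{sgdnet} imposes it on $F$. The layers need not be contractive.

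\begin{assumption}\label{as:loss}
We have $F(\theta^0)-\inf F\le\Delta$ and $\|\nabla_x\ell_j\|\le L$. For all $\theta,\theta'$ and all $x_j,x'_j$,
\[
\frac1M\sum_j\|\nabla\ell_j(\theta,x_j)-\nabla\ell_j(\theta',x_j')\|^2\le L^2\Big(\|\theta-\theta'\|^2+\frac1M\sum_j\|x_j-x_j'\|^2\Big).
\]
\end{assumption}
\noindent
This is mean-square smoothness, and it holds if every $\nabla\ell_j$ is $L$-Lipschitz. The squared error is covered when the network outputs are bounded, since it then agrees with a Huber loss. We assume neither convexity nor a bound on the variance of $\nabla F_j$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:op}--\ref{as:loss} hold and $B_*\ge1$. There is a constant $\Lambda$, depending only on $L$ and $Q$, such that the method of Section~\ref{sec:alg} with $0<\eta\le1/(8\Lambda)$ satisfies
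\[
\sum_{k=0}^{N-1}\eta\,\E\|\nabla F(\theta^k)\|^2\le2\Delta\qquad\text{for every }N\ge1 .
\]
These $N$ updates use at most $C(M+N\sqrt M)$ passes, whose minibatch sizes sum to at most $C(MI+N\sqrt MB_*)$.
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:upper}. \end{proof}

This is the inequality of~\cite[Theorem~1]{sgdnet} with both of its error terms removed. To express it in terms of the budget, let $B\ge1$, $K\ge CM$, and $KB\ge CMI$. Take $\eta=1/(8\Lambda)$ and the largest affordable $N$. A uniformly chosen iterate $\hat\theta$ then satisfies
\begin{equation}\label{eq:rate}
\E\|\nabla F(\hat\theta)\|^2\le C\Lambda\Delta\,\frac{\sqrt M}{K}\Big(1+\frac{B_*}{B}\Big).
\end{equation}
If $B_*<1$, we obtain~\eqref{eq:rate} by enlarging $\sigma$ until $B_*=1$.

For the lower bound, a method may know the layer maps and perform unlimited computation. A \emph{loss call} returns the value and gradient of a chosen $\ell_j$ at a chosen point $(\theta,x)$. An \emph{operator call} returns $A_iv$ or $A_i^\top v$ for a chosen $i$ and $v$. All choices may be adaptive and randomized.

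\begin{theorem}\label{thm:lower}
Let $Q\ge2$, $M,I\ge1$, $0<\sigma\le\sqrt I$, $0<\Delta\le1$, $K\ge M$, and $KB\ge MI$. Consider any method that makes at most $K$ loss calls and $4QKB$ operator calls. There is a problem satisfying Assumptions~\ref{as:op}--\ref{as:loss} with $L=1$ and $\theta^0=0$ on which its output $\hat\theta$ obeys
\[
\|\nabla F(\hat\theta)\|^2\ge\frac cQ\,\Delta\,\frac{\sqrt M}{K}\Big(1+\frac{B_*}{B}\Big)
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:lower}. \end{proof}

Hence $B_*$ is the critical minibatch size. Above it, more measurements per layer improve the guarantee by at most a constant factor. Below it, the optimal error grows in proportion to $1/B$.

The theorems have the following limits. They are sharp for fixed $L$ and $Q$, and our $\Lambda$ is exponential in $Q$. They require a budget of at least a constant number of batch epochs, whereas~\eqref{eq:old} also covers shorter runs. The hard problem uses a specially constructed loss, so a particular architecture and loss may be easier. It also has very large dimension. In small dimension, or if a call returned the whole matrix $H_i$, one could store $H$ and make no further operator calls. Finally, as in~\cite{sgdnet}, the guarantee concerns the smooth training loss of the batch network.

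\section{Conclusion}

The error floor in the analysis of SGD-Net can be removed without increasing the average minibatch size. The optimal rate is~\eqref{eq:rate}, and for large training sets the critical minibatch size is $\sigma^{1/2}I^{3/4}$. We have not tested the method numerically. The best dependence on depth and the case of nonsmooth activations are not addressed here.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For random vectors $a=(a_j)_j$, write $\|a\|_*^2=\frac1M\sum_j\E\|a_j\|^2$. The expectation is over the minibatches of the passes, with the weights and the anchor fixed.

Because $\lambda^{q+1}$ is projected onto a ball, every operation in~\eqref{eq:stage} other than $\nabla\ell_j$ is globally Lipschitz. Assumption~\ref{as:loss} controls $\nabla\ell_j$ in mean square. So there is $\kappa=\kappa(L,Q)\ge1$ such that any two families of passes satisfy
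\begin{equation}\label{eq:kappa}
\|a_s-a_s'\|_*^2\le\kappa^2\Big(\|\theta-\theta'\|^2+\sum_{r<s}\|o_r-o_r'\|_*^2\Big).
\end{equation}
Set $\Lambda=2Q\kappa^2(1+2\kappa^2)^{2Q}$. The \emph{residual} of a family of passes is $\sum_{s\le2Q}\|o_s-Ha_s\|_*^2$.

\begin{lemma}\label{lem:pass}
Fix an anchor with residual $\bar\rho$, and let $b\ge\sigma^2$. Let $\rho$ be the residual of the anchored passes at $\theta$. With common minibatches at $\theta$ and $\theta'$,
\begin{gather}
\|\nh^bF_\cdot(\theta)-\nh^bF_\cdot(\theta')\|_*\le\Lambda\|\theta-\theta'\|,\label{eq:lip}\\
\rho\le\bar\rho+\frac{\Lambda\sigma^2}{b}\|\theta-\bar\theta\|^2,\qquad
\|\nh^bF_\cdot(\theta)-\nabla F_\cdot(\theta)\|_*^2\le\Lambda\rho .\label{eq:err}
\end{gather}
\end{lemma}
\begin{proof}
For fixed $v$ we have $\E\|(\widehat H_s-H)v\|^2\le\sigma^2\|v\|^2/b$, and so $\E\|\widehat H_sv\|^2\le2\|v\|^2$. The matrix $\widehat H_s$ is independent of $a_s$ and $a'_s$, and $o_s-o_s'=\widehat H_s(a_s-a_s')$. The bracket in~\eqref{eq:kappa} therefore grows by a factor of at most $1+2\kappa^2$ per stage. This gives
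\begin{equation}\label{eq:as}
\|a_s-a'_s\|_*^2\le\frac{\Lambda}{2Q}\|\theta-\theta'\|^2,\qquad s\le2Q+1,
\end{equation}
and hence~\eqref{eq:lip}. Next,
\[
o_s-Ha_s=(\bar o_s-H\bar a_s)+(\widehat H_s-H)(a_s-\bar a_s),
\]
and the last term has mean zero. Applying~\eqref{eq:as} with $\theta'=\bar\theta$ and summing over $s$ bounds $\rho$.

Finally, let $o_s^*$ belong to the exact passes at $\theta$, and let $E_s=\sum_{r\le s}\|o_r-o_r^*\|_*^2$. By~\eqref{eq:kappa},
$E_s\le(1+2\kappa^2)E_{s-1}+2\|o_s-Ha_s\|_*^2$.
The squared gradient error is at most $\kappa^2E_{2Q}\le\Lambda\rho$.
\end{proof}

With an exact anchor and $b=I$, inequality~\eqref{eq:lip} shows that $\nabla F$ is $\Lambda$-Lipschitz.

\paragraph{Estimation error.}
Fix a cycle, possibly incomplete, and let $S=\sum_k\E\|\theta^{k+1}-\theta^k\|^2$ over its updates. We claim that, over the same updates,
\begin{equation}\label{eq:claim}
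\sum_k\E\|V^k-\nabla F(\theta^k)\|^2\le56\Lambda^2S .
\end{equation}

Suppose first that $M\ge h$. The anchor is exact and $b_0=I$, so the means of the $Y^l$ sum to $\nabla F$. Thus $V^k-\nabla F(\theta^k)$ is the sum, over all levels, of the sampling errors made from the last restart onward. These errors have conditional mean zero and are conditionally independent across levels, so their second moments add. Also, $\E\|\theta^k-\bar\theta\|^2\le PS$.

Let $l<J$. By~\eqref{eq:lip}, an increment has variance at most $4\Lambda^2\E\|\theta^k-\theta^{k-1}\|^2/n_l$, and it affects at most $m_l$ updates. By~\eqref{eq:err}, a restart has variance at most $4\Lambda^2\sigma^2PS/(b_{l+1}m_ln_l)$. Level $l$ therefore contributes at most
\[
4\Lambda^2\Big(\frac{m_l}{n_l}+\frac{\sigma^2P^2}{b_{l+1}m_ln_l}\Big)S\le8\cdot2^{-l/4}\Lambda^2S
\]
to~\eqref{eq:claim}. At level $J$, the increments contribute at most $\Lambda^2S$. Its restarts use every $j$ once, so they contribute at most $\Lambda^2\sigma^2P^2S/(Mb_J)\le4\Lambda^2S$. Here we used $P^2\le4Mh$ and $\sigma^2h=I/h\le b_J$. Since $5+8/(1-2^{-1/4})<56$, the claim follows.

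Now suppose that $M<h$. Let $\bar V(\theta)$ be the mean of a draw of $Y^0(\theta)$ under the current anchor. Just after a restart has replaced the anchor, $V^k=\bar V(\theta^k)$. The argument for increments therefore gives $\sum_k\E\|V^k-\bar V(\theta^k)\|^2\le\Lambda^2S$. Apply~\eqref{eq:err} to the successive anchors of the cycle. The first is exact and they are $m_0$ updates apart, so
\[
\E\|\bar V(\theta^k)-\nabla F(\theta^k)\|^2\le\Lambda^2\sigma^2m_0S/b_0 .
\]
Since $P\le2h$, $m_0\le2\sqrt M$, and $b_0\ge\sqrt MI/h$, we have $P\sigma^2m_0/b_0\le4$. This proves~\eqref{eq:claim} with $10$ in place of $56$.

\paragraph{Descent.}
Smoothness of $F$ gives the standard inequality (see~\cite{page})
\begin{multline*}
F(\theta^{k+1})\le F(\theta^k)-\frac\eta2\|\nabla F(\theta^k)\|^2+\frac\eta2\|V^k-\nabla F(\theta^k)\|^2\\
-\frac12\Big(\frac1\eta-\Lambda\Big)\|\theta^{k+1}-\theta^k\|^2 .
\end{multline*}
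Sum over $k<N$, take expectations, and use~\eqref{eq:claim} with $56\Lambda^2\eta\le7\Lambda\le1/\eta-\Lambda$. This proves the convergence bound.

\paragraph{Cost.}
Levels $l<J$ occur only when $M\ge h$, and then $2^l\le\sqrt h$. They satisfy $m_l\le C2^{l/2}\sqrt{M/h}$ and $n_l\le C2^{3l/4}\sqrt{M/h}$. Moreover $b_J\le3B_*$. Including level $J$, we get in both cases
\[
m_l\le\min\{P,C\sqrt M\},\qquad\sum_ln_l\le C\sqrt M,\qquad\sum_ln_lb_l\le C\sqrt MB_* .
\]
In $N$ updates, level $l$ restarts at most $1+2N/m_l$ times. It thus makes at most $C(\sqrt M+N)n_l$ passes, each of size at most $b_l$. The exact anchors take at most $M(1+N/P)$ passes of size $I$. Adding these counts completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The hard problem is a chain of phases. In each phase, a training sample becomes useful only after it has been unlocked, which takes $\Omega(I)$ operator calls on average. The main difficulty is that a method could unlock a few samples and reuse them. We prevent this with a smooth form of threshold secret sharing.

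Chains of hidden random directions come from~\cite{carmon,spider,arjevani}. Indexing shares by coalitions is an idea of~\cite{isn}. Inequality~\eqref{eq:drop} is a form of the variance drop lemma~\cite{madiman}, and the Gaussian conditioning in Lemma~\ref{lem:gauss} is a standard tool for matrix--vector lower bounds~\cite{simchowitz}.

New notation in this appendix is local to it. With $h=\sqrt I/\sigma\ge1$, let
\[
m=\min\{M,\lceil h\rceil\},\quad G=\lfloor M/m\rfloor,\quad T=m+8\le10h,\quad\delta=1/(8T).
\]
We use a small absolute constant $c_\star$ and a large absolute constant $C_\star$, chosen in this order. The constants $C$ in Lemmas~\ref{lem:hint}--\ref{lem:large} depend on neither.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. The map $\Pi_r(v)=(1-\chi(\|v\|/2r))v$ is the identity on the ball of radius $r$ and has norm at most $3r/2$. Its first two derivatives are bounded by $C$ and $C/r$. For $b\ge1$, define
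\[
\xi_b(s)=\min\big\{1,\operatorname{dist}\big(s,[-\delta,\delta]\cup[b+1,\infty)\big)\big\},\qquad\psi_b(s)=\int_0^s\xi_b\le b+1 .
\]

\subsection{A group of $m$ samples}

Let $\mathcal S$ be the family of subsets of $\{1,\dots,m\}$ of size $\lfloor m/128\rfloor$. For $0\le r\le T$, give
\[
\Omega_r=\big(\{0,1\}^{T-r}\big)^{\mathcal S}
\]
the uniform measure. In this subsection, $\E$ denotes the mean under that measure. A point $\omega\in\Omega_r$ is \emph{blocked for $S$} if the string $\omega_S$ contains no $1$. The only point of $\Omega_T$ is blocked for every $S$.

For $k\in\{1,\dots,m\}$ and $\omega\in\Omega_r$, form a random $\omega'\in\Omega_{r-1}$ as follows. If $k\in S$, append a uniform bit to $\omega_S$. If $k\notin S$, draw $\omega'_S$ uniformly. All choices are independent. Let $\mathcal K_{r,k}f(\omega)$ be the expected value of $f(\omega')$. This operator is a contraction in $L^1$, $L^2$, and $L^\infty$. It has two further properties. First,
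\begin{equation}\label{eq:drop}
\frac1m\sum_k\|\mathcal K_{r,k}f\|^2\le(\E f)^2+\frac{\|f\|^2}{128}.
\end{equation}
Indeed, a Walsh character that involves $\omega'_S$ is annihilated unless $k\in S$, and the surviving characters are mapped to distinct characters. Second, since the appended bit is $0$ with probability $1/2$:
\begin{itemize}
\item[(B)] If $k\in S$ and $0\le f\le1$ vanishes on the points blocked for $S$, then $\mathcal K_{r,k}f\le\frac12$ on the points blocked for $S$.
\end{itemize}

The variables of a group are $z=(z_1,\dots,z_T)\in\mathcal Z=\bigoplus_{r=1}^TL^2(\Omega_r)$. Scalar functions act on them coordinatewise. Let $\beta_r=\chi(z_r)$ for $r\ge1$, and let $\beta_0$ be the indicator of the points of $\Omega_0$ that are blocked for no $S$. Put
\[
d_r=\E(1-\beta_r),\qquad\gamma_r=1-\chi(64d_{r-1}),\qquad\varphi(s)=s\,(1-\chi(2|s|)).
\]
A union bound gives $d_0\le2^{m-T}=2^{-8}$. With sums over $1\le r\le T$, define
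\begin{gather*}
X_k=\sum_r\gamma_r\,\E\big[\chi(\mathcal K_{r,k}\beta_{r-1})\varphi(z_r)\big],\quad Z=\sum_r\gamma_r^2d_r,\quad Z'=\sum_r\E\big(|\varphi(z_r)|-\delta\big)_+^2,\\
\zeta_k=\frac{X_k\,(1-\chi(Z'))}{\sqrt{1+Z}},\qquad\Psi=\sum_r\E\psi_1(z_r).
\end{gather*}

\begin{lemma}\label{lem:hint}
The quantities $|\zeta_k|$ and $\|\nabla\zeta_k\|$ and the Lipschitz constant of $\nabla\zeta_k$ are at most $C$.
\end{lemma}
\begin{proof}
Each summand of $X_k$, $Z$, and $Z'$ involves at most two consecutive levels. Its second derivative along $v$, which exists almost everywhere, is at most $C(\|v_{r-1}\|^2+\|v_r\|^2)$ in absolute value. This uses the contraction of $\mathcal K_{r,k}$ in $L^1$ and $L^2$. So all three sums have $C$-Lipschitz gradients. As $Z,Z'\ge0$, it follows that $\|\nabla Z\|\le C\sqrt Z$ and $\|\nabla Z'\|\le C\sqrt{Z'}$. Hence $1-\chi(Z')$ has bounded first and second derivatives, and those of $(1+Z)^{-1/2}$ are at most $C(1+Z)^{-1/2}$.

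It remains to bound $X_k$ where $Z'\le1$. There $\|\varphi(z)\|\le1+\delta\sqrt T\le2$. Both $\varphi(z_r)$ and $\varphi'(z_r)$ are supported on $\{\beta_r=0\}$, which has measure at most $d_r$. By Cauchy--Schwarz, $|X_k|\le2\sqrt Z$. The part of $\nabla X_k$ that comes from $\varphi'$ has norm at most $C\sqrt Z$, and the rest has norm at most $C\|\varphi(z)\|$. The product rule finishes the proof.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $f=\Psi+\frac{c_\star}m\sum_k\zeta_k$. If $\beta_T<1$, there is a unit vector $v\ge0$, supported where $z\le2$, with $\langle\nabla f(z),v\rangle\ge c_\star/65$.
\end{lemma}
\begin{proof}
Write $\xi=\xi_1(z)=\nabla\Psi\ge0$. If $\|\xi\|\ge2^{-8}$, take $v=\xi/\|\xi\|$. Then $\langle\nabla f,v\rangle\ge2^{-8}-Cc_\star$, which suffices for small $c_\star$.

Otherwise $Z'\le\|\xi\|^2<\frac12$, so $\chi(Z')$ vanishes near $z$. Let $O_r=\{|z_r|\le\frac14\}$, with measure $\mu_r$. A coordinate outside $O_r$ with $\beta_r<1$ has $\xi\ge\frac18$. Therefore
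\[
\mu_r\le d_r,\qquad\sum_r(d_r-\mu_r)\le64\|\xi\|^2\le2^{-10},\qquad d_T=1,
\]
where the last equality holds because $\Omega_T$ is a single point.

Let $Z_0=\sum_r\gamma_r^2d_{r-1}$. The function $\Gamma(s)=\int_0^s(1-\chi(64u))^2du$ is concave, so
\[
Z-Z_0=\sum_r\Gamma'(d_{r-1})(d_r-d_{r-1})\ge\Gamma(1)-\Gamma(d_0)\ge2^{-7}-2^{-8}=2^{-8}.
\]
Let $p_r=\frac1m\sum_k\chi(\mathcal K_{r,k}\beta_{r-1})$. We have $1-\chi(s)\le16(1-s)^2$, and $\gamma_r\ne0$ implies $d_{r-1}\le3/256$. For such $r$, inequality~\eqref{eq:drop} applied to $1-\beta_{r-1}$ gives
\[
\E(1-p_r)\le16\big(d_{r-1}^2+d_{r-1}/128\big)\le d_{r-1}/2 .
\]
Take $v_r=\gamma_r\mathbf 1_{O_r}$, so that $\|v\|^2\le Z$. On $O_r$ we have $\chi'(z_r)=0$ and $\varphi'(z_r)=1$. Thus
\[
\frac{\sqrt{1+Z}}{c_\star}\langle\nabla f,v\rangle\ge\sum_r\gamma_r^2\,\E[p_r\mathbf 1_{O_r}]\ge Z-2^{-10}-\frac{Z_0}2\ge\frac Z4 .
\]
After normalizing $v$, the derivative is at least $\frac{c_\star}4\sqrt{Z/(1+Z)}\ge c_\star/65$.
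\end{proof}

\subsection{The network}

\paragraph{Weights.}
There are $E$ phases, and $\theta=(\theta_1,\dots,\theta_E)$ with $\theta_e\in\R^D$. Give $\R\oplus\mathcal Z^G$ the squared norm $\tau^2+\frac1G\sum_g\|z_g\|^2$. Let the $U_e$ be independent, uniformly random linear isometries from this space into $\R^D$. With $R=C_\star h$, define
\[
(\tau_e,z_{e,1},\dots,z_{e,G})=U_e^*\,\Pi_{2R}(\theta_e).
\]
Each scalar coordinate corresponds to a unit \emph{direction} in $\R^D$, and these directions are orthogonal. Let $u_e$ be the direction of $\tau_e$. Let $\bar\beta_e$ be the mean of $\beta_T$ over the $G$ groups of phase $e$, and put $\bar\beta_0=1$.

\paragraph{Operators.}
An image has components $x_{e,0}\in\R^{MD}$ and $x_{e,i}\in\R^{D'}$ for $1\le i\le I$. Let $\bar W_{e,i}\in\R^{D'\times(MD+M)}$ have independent $N(0,1/D')$ entries, and let $W_{e,i}$ consist of its first $MD$ columns. With $p=\min\{1,\sqrt\sigma\}$ and $p'=\sigma/p$, set
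\[
A_ix=\tfrac14\big(pW_{e,i}x_{e,0}+p'x_{e,i}\big)_{e\le E}.
\]
We take $D$ large and then $D'$ large, with all other parameters fixed. The notation $o(1)$ refers to this limit. With probability $1-o(1)$,
\begin{equation}\label{eq:iso}
\|\bar W_{e,i}^\top\bar W_{e,i}-\Id\|\le1/(20C_\star)\quad\text{for all }e,i.
\end{equation}
Assume~\eqref{eq:iso} for the rest of this subsection. Since $p\le p'\le p\sqrt I$, we get $\|H\|\le p^2\le1$ and $\|H_i\|\le p'^2$. Hence $\frac1I\sum_iH_i^2\preceq p'^2H\preceq\sigma^2\Id$, and Assumption~\ref{as:op} holds.

\paragraph{Layers.}
All measurements are zero. Let $\mathbf e_j$ be the $j$th basis vector of $\R^M$. The first layer outputs the image with $x_{e,0}=\mathbf e_j\otimes\theta_e$ and all other components zero. The second outputs $Hx^1$, and later layers copy their input. These maps are linear and satisfy Assumption~\ref{as:layer} with $L=1$.

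\paragraph{Losses.}
Put $s_{j,e}=\mathbf e_j\otimes u_e$ and $\bar s_{j,e}=(s_{j,e},\mathbf e_j)$. The \emph{lock} of the pair $(j,e)$ is
\[
\mathcal L_{j,e}(x)=\chi\Big(\big\langle w_{j,e},\Pi_{3C_\star}\big(16(x_{e,i})_{i\ge1}\big)\big\rangle\Big),\qquad w_{j,e}=I^{-1/2}(\bar W_{e,i}\bar s_{j,e})_{i\ge1}.
\]
Here $\|w_{j,e}\|\le2$. The network output for sample $j$ has $16x_{e,i}=\frac\sigma IW_{e,i}(\mathbf e_j\otimes\theta_e)$. If $\|\theta_e\|\le2R$, then~\eqref{eq:iso} shows that $\Pi_{3C_\star}$ acts as the identity, and that the argument of $\chi$ is within $0.15$ of $\tau_e/h$. Thus, in the network,
\begin{equation}\label{eq:open}
\|\theta_e\|<2R\ \text{ and }\ \tau_e>h\quad\Longrightarrow\quad\mathcal L_{j,e}=1\text{ for all }j .
\end{equation}

Label $Gm\ge M/2$ of the samples by pairs $j=(g,k)$. For these, define
\begin{multline}\label{eq:loss}
\ell_j(\theta,x)=\sum_{e=1}^E\Big[\tfrac12(\|\theta_e\|-R)_+^2-\psi_h(\tau_e)-\chi(\bar\beta_{e-1})(2+\arctan\tau_e)\\
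-\frac1G\sum_{g'}\Psi(z_{e,g'})-\frac{c_\star M}{Gm}\,\mathcal L_{j,e}(x)\,\zeta_k(z_{e,g})\Big].
\end{multline}
For the other samples, omit the last term.

\begin{lemma}\label{lem:large}
The losses~\eqref{eq:loss} are mean-square smooth with constant $C\sqrt G$. They satisfy $\|\nabla_x\ell_j\|\le C\sqrt E$ and $F(0)-\inf F\le CEh$. If $\bar\beta_E<\frac34$, then $\|\nabla F(\theta)\|\ge c_\star/300$.
\end{lemma}
\begin{proof}
The bounds on $\nabla_x\ell_j$ and $F$ follow from Lemma~\ref{lem:hint}, $\psi_h\le2h$, and $\Psi\le2T$. The first four terms of~\eqref{eq:loss} couple only neighboring phases and have $C$-Lipschitz gradients. For the fourth term, this uses $\|\nabla\Psi\|\le\sqrt T\le R$.

The gradient of $\theta_e\mapsto\zeta_k(z_{e,g})$ has norm at most $C\sqrt G$. Between two points, the gradient of the last term of phase $e$ changes by at most
\[
C\sqrt G\,\big(\|\theta_e-\theta_e'\|+\|x_e-x_e'\|+\|z_{e,g}-z'_{e,g}\|\big).
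\]
Square this, sum over $e$, and average over $j$. Since $\frac1G\sum_g\|z_{e,g}-z'_{e,g}\|^2\le C\|\theta_e-\theta'_e\|^2$, mean-square smoothness follows.

For the last claim, we may assume $\|\nabla F(\theta)\|\le1$. Let $e$ be the first phase with $\bar\beta_e<\frac34$, so that $\chi(\bar\beta_{e-1})=1$. The first term of phase $e$ has gradient $\nu\theta_e$, where $\nu=(1-R/\|\theta_e\|)_+$. The $\Psi$ terms contribute at most $C\sqrt T$ to $\|\nabla_{\theta_e}F\|$, and all other terms at most $C$. Hence $(\|\theta_e\|-R)_+\le C\sqrt T<R$, and $\Pi_{2R}$ is the identity near $\theta_e$. Taking the inner product with $\theta_e$ and using $s\xi_1(s)\le2$ gives $\nu\|\theta_e\|^2\le2T+C\|\theta_e\|$. Since $\nu=0$ unless $\|\theta_e\|>R$, we get $\nu\le C/R$.

If $\tau_e\le h$, then $\xi_h(\tau_e)+(1+\tau_e^2)^{-1}\ge\frac12$. The derivative of $F$ along $u_e$ is at most $\nu h-\frac12+Cc_\star\le-\frac14$. The term $Cc_\star$ accounts for the dependence of the locks on $\theta_e$.

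If $\tau_e>h$, the locks of phase $e$ equal $1$ near $\theta$ by~\eqref{eq:open}. More than $G/4$ groups have $\beta_T<1$. Let $v$ consist of the vectors of Lemma~\ref{lem:slope} on these groups and zero elsewhere, so that $\|v\|\le1$. The third term of phase $e+1$, if present, is nonincreasing along $U_ev$ because $v\ge0$. The derivative of $F$ along $U_ev$ is therefore at most $2\nu\sqrt T-c_\star/260$. This is at most $-c_\star/300$ for large $C_\star$.
\end{proof}

\subsection{The cost of a phase}

\begin{lemma}\label{lem:gauss}
Let $W$ have $D'$ rows and independent $N(0,1/D')$ entries. Make a bounded number of adaptive products with $W$ and $W^\top$, and let $V$ be the span of the vectors multiplied by $W$. Let $s$ be a fixed vector of bounded norm, and let $x$ be determined by the answers. With probability $1-o(1)$,
\[
|\langle x,Ws\rangle|\le\|x\|\big(\|\mathsf P_Vs\|+o(1)\big),
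\]
where $\mathsf P_V$ is the orthogonal projector onto $V$.
\end{lemma}
\begin{proof}
Orthonormalize the queries on each side. At any time, let $V$ and $Y$ span the right and left queries made so far, and put $\mathcal R=\mathsf P_{Y^\perp}W\mathsf P_{V^\perp}$. By induction and the independence of orthogonal Gaussian components, the conditional law of $\mathcal R$ is that of $\mathsf P_{Y^\perp}\widetilde W\mathsf P_{V^\perp}$, with $\widetilde W$ a fresh copy of $W$.

Let $\mathcal R_t$ be the value of $\mathcal R$ before query $t$. A right query $v_t$ subtracts $g_tv_t^\top$ from it, where $g_t=\mathcal R_tv_t$. A left query $y_t$ subtracts $y_ty_t^\top\mathcal R_t$. At the end,
\[
Ws=\sum_{\rm right}g_t\langle v_t,s\rangle+\sum_{\rm left}y_t\langle y_t,\mathcal R_ts\rangle+\mathcal Rs .
\]
We may take $\|x\|=1$. Each of $\langle y_t,\mathcal R_ts\rangle$, $\langle x,\mathcal Rs\rangle$, and $\langle g_t,g_{t'}/\|g_{t'}\|\rangle$ for $t'<t$ is conditionally a centered Gaussian with variance $O(1/D')$. Also $\|g_t\|\le1+o(1)$ with probability $1-o(1)$. So the first sum has norm at most $(1+o(1))\|\mathsf P_Vs\|$, and the other terms contribute $o(1)$.
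\end{proof}

Fix a deterministic method and regard its output as one more loss call. We run it, within its budget, against a simulator that keeps a set of \emph{revealed} directions and a set of \emph{open} pairs $(j,e)$. Both sets start empty.

Operator calls are answered truthfully. Let $V_{e,i}$ be the span of the components $x_{e,0}$ submitted to $A_i$ so far, and define the score
\[
\pi_{j,e}=\frac1I\sum_i\|\mathsf P_{V_{e,i}}s_{j,e}\|^2 .
\]
At a loss call for sample $j$, the simulator does the following.
\begin{enumerate}
\item It opens every pair $(j',e)$ for which $u_e$ is revealed and $\pi_{j',e}\ge(20C_\star)^{-2}$.
\item It computes all $\beta_r$ and $\bar\beta_e$ with the unrevealed coordinates set to zero.
\item It reveals each $u_e$ with $\bar\beta_{e-1}>\frac12$. If $j=(g,k)$ and $(j,e)$ is open, it also reveals each coordinate $(r,\omega)$ of $z_{e,g}$ with $\mathcal K_{r,k}\beta_{r-1}(\omega)>\frac12$.
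\item It returns the value and gradient of~\eqref{eq:loss}, with the coordinates that remain unrevealed and the locks of closed pairs held at zero.
\end{enumerate}

\begin{lemma}\label{lem:sim}
With probability $1-o(1)$, uniformly over methods, all simulated answers are correct, and $\bar\beta_E>\frac12$ at the output only if at least $cEMI$ operator calls and $EG/2$ loss calls were made.
\end{lemma}
\begin{proof}
\emph{Correctness.} The simulation uses the $U_e$ only through revealed directions. Given its history, an unrevealed direction is uniform on the unit sphere orthogonal to the revealed directions of its phase. The number of calls, the number of coordinates, and the bound $3R$ on $\|\Pi_{2R}\|$ do not depend on $D$. A union bound therefore gives, with probability $1-o(1)$ and at the start of every call:
\begin{itemize}
\item[(i)] every unrevealed coordinate of a loss query has absolute value less than $\delta$;
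\item[(ii)] $\sum_j\pi_{j,e}=o(1)$ whenever $u_e$ is unrevealed.
\end{itemize}

Now condition on all $U_e$ and on all Gaussian matrices but one, $\bar W_{e,i}$. The simulation uses this matrix only through a bounded number of products. Its right queries span
\[
\bar V=(V_{e,i}\times\{0\})+\operatorname{span}\{\bar s_{j',e}:(j',e)\text{ open}\}.
\]
Let $(j,e)$ be closed, and let $y=(v,0)+\sum_{j'}\alpha_{j'}\bar s_{j',e}\in\bar V$. The vectors $s_{j',e}$ are orthonormal, so
\[
\langle y,\bar s_{j,e}\rangle=\langle v,s_{j,e}\rangle,\qquad\|y\|^2=\Big\|v+\sum_{j'}\alpha_{j'}s_{j',e}\Big\|^2+\|\alpha\|^2\ge\frac{\|v\|^2}2 .
\]
Hence $\|\mathsf P_{\bar V}\bar s_{j,e}\|^2\le2\|\mathsf P_{V_{e,i}}s_{j,e}\|^2$. By step~1 and (ii), a closed pair has $\pi_{j,e}<(20C_\star)^{-2}$. Lemma~\ref{lem:gauss} and Cauchy--Schwarz over $i$ now bound the argument of its lock by
\[
\tfrac92C_\star\big(\sqrt{2\pi_{j,e}}+o(1)\big)<\tfrac12 .
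\]
So closed locks vanish together with their gradients.

By (i), the values computed in step~2 are correct. A coordinate of absolute value less than $\delta$ enters~\eqref{eq:loss} only through $\arctan\tau_e$ or through $\varphi$ in $X_k$. If it is still unrevealed after step~3, that expression is multiplied by a factor that vanishes together with its gradient. The answer in step~4 is therefore correct.

\emph{Counting.} Suppose that $\bar\beta_E>\frac12$ at the output, and call that time $t_{E+1}$. Let $t_e$ be the time at which $u_e$ is revealed. No coordinate of any $z_{e,g}$ is revealed before $u_e$, so all these times exist and $t_1<\dots<t_{E+1}$.

Between $t_e$ and $t_{e+1}$, the level-$T$ coordinate is revealed in more than $G/2$ groups of phase $e$. This takes more than $G/2$ loss calls. Each such group has more than $\lfloor m/128\rfloor$ open members. Otherwise its open members would lie in some $S\in\mathcal S$. By (B) and induction over the calls, no point blocked for $S$ would then be revealed, including the point of $\Omega_T$.

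Thus at least $Gm/256\ge M/512$ pairs $(j,e)$ are open, and $\sum_j\pi_{j,e}\ge cM$ at time $t_{e+1}$. By (ii), this sum was $o(1)$ at time $t_e$. An operator call adds at most one dimension to $V_{e,i}$, for a single $i$. By Bessel's inequality it raises the sum by at most $1/I$. So at least $cMI$ operator calls lie between $t_e$ and $t_{e+1}$.
\end{proof}

\subsection{Completion of the proof}

Let $C_1\ge1$ bound the constants $C$ in the statement of Lemma~\ref{lem:large}. Replace $\ell_j$ by
\[
\frac{\lambda^2}{C_1\sqrt G}\,\ell_j(\theta/\lambda,x/\lambda),\qquad\lambda^2=\frac{\Delta\sqrt G}{Eh}.
\]
The network is linear, so $F$ is rescaled in the same way. Since $\Delta\le1$, Assumption~\ref{as:loss} now holds with $L=1$.

Suppose that the budget is smaller than one of the two counts in Lemma~\ref{lem:sim}. By Lemma~\ref{lem:large}, with probability $1-o(1)$ the problem is admissible and
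\begin{equation}\label{eq:final}
\|\nabla F(\hat\theta)\|^2\ge\frac{c\Delta}{\sqrt G\,Eh}.
\end{equation}
For a randomized method, condition on its random seed and average. This gives one admissible problem on which~\eqref{eq:final} holds with probability at least $1/2$.

First choose the least $E$ for which the number of operator calls in Lemma~\ref{lem:sim} exceeds $4QKB$. Then $E\le CQKB/(MI)$. Since $G\le M/m$ and $\sqrt m\,I/h\ge B_*$, the right side of~\eqref{eq:final} is at least $c\Delta\sqrt MB_*/(QKB)$.

Next, carry out the construction with $I=\sigma=1$, and repeat its single operator $I$ times. The blocks then have variance zero, so Assumption~\ref{as:op} holds for the given $\sigma$. Here $h=m=1$ and $G=M$. Choose the least $E$ with $EM/2>K+1$. Then $E\le CK/M$, and the right side of~\eqref{eq:final} is at least $c\Delta\sqrt M/K$.

The larger of these two bounds is at least half of their sum, which proves the theorem.\qed

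\end{document}
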